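# Simulating Adaptive Experiments from Coarsened Data at the Information Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

A variable with unknown distribution $F$ on a standard Borel space is observed $n$ times through an unknown mechanism which coarsens at random. We assume that the probability of an exact observation and the $F$-probabilities of the observed regions are bounded away from zero. We show that these data can simulate another coarsened-data experiment on $O(n)$ new subjects, even if its mechanisms are chosen adaptively. Its regions must also have probabilities bounded away from zero, and its information operators must sum to at most $1-\delta$ times that of the data. The error in total variation is then $O(n^{-1/2})$, with no smoothness or entropy condition. The procedure draws from the NPMLE, subtracts the resulting observation from the log likelihood, and refits. For non-adaptive experiments it attains the optimal ratio of sample sizes, which cannot be improved by knowing the mechanism.

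## 1 Introduction.

Let $X$ have an unknown distribution $F$ on a standard Borel space $\mathcal X$. For each of $n$ independent copies of $X$ we see either its value or a region $y$ containing it. Regions are indexed by a standard Borel space $\mathcal Y$. We identify $y$ with its indicator function, assume that $y(x)$ is jointly measurable, and write $Fh=F(h)=\int h\,dF$.

A *mechanism* $G=(\pi,\Gamma)$ consists of a finite measure $\Gamma$ on $\mathcal Y$ and the function $\pi(x)=1-\int y(x)\Gamma(dy)$, which must be nonnegative. Given $X=x$, it reports $x$ with probability $\pi(x)$ and a region in $dy$ with probability $y(x)\Gamma(dy)$. One observation therefore has law

$$P_{F,G}(dx)=\pi(x)F(dx),\qquad P_{F,G}(dy)=F(y)\Gamma(dy). \tag{1}$$

For regions of positive probability this is coarsening at random [10, 12]; see appendix A. Except in theorem 3.3, a "region" may be any function with values in $[0,1]$. Indirect observations with bounded likelihoods, of the kind studied in [22], are then included.

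The information operator for $F$ is

$$I_{F,G}h=\pi h+\int y\,\frac{F(hy)}{F(y)}\,\Gamma(dy). \tag{2}$$

It is self-adjoint on $L^2(F)$, fixes the constants, and satisfies $\pi\le I_{F,G}\le 1$. We write $L^2_0(F)$ for the functions of mean zero.

Van der Laan and Gill [21] sought a theory of efficiency for these models which needs no calculations specific to the data structure. Their main hypothesis is the following.

**Assumption 1.** $\pi\ge\delta$ $F$-a.e., and $F(y)\ge\delta$ for $\Gamma$-a.e. $y$.

Under this and further Glivenko–Cantelli, Donsker and continuity conditions, they prove that the NPMLE supported on the exact observations estimates probabilities efficiently. Thus $I_{F,G}$ describes what the data are worth for estimating smooth functionals, and $G$ need not be known. See [23] for recent work on the NPMLE with missing data.

We ask whether the same operator describes what the data are worth for *every* purpose. In the sense of Blackwell [3] and Le Cam [15], one experiment is as good as another if the second can be simulated from the first. For Gaussian linear experiments with known variance, this is equivalent to an inequality between information matrices [11]. In general that inequality is weaker. On a finite space, $I_{F,G'}\le I_{F,G}$ for all $F$ is the "less noisy" order, which does not imply that $G'$ is a randomization of $G$ [17].

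For large samples one might pass through a Gaussian approximation. In nonparametric models such approximations require smoothness [5, 18], and here $F$ has none. There is also the unknown $G$, which can defeat uniform inference altogether when regions have probability zero [19].

We prove that under assumption 1 the information operator nevertheless gives the answer. The data can simulate any experiment on $O(n)$ subjects whose regions have probabilities bounded away from zero and whose total information is at most $(1-\delta)nI_{F,G}$. The simulation is sequential, so each mechanism may be chosen after seeing all earlier results. Within this budget, therefore, adaptive experimentation on new subjects has no asymptotic advantage over the data already in hand, for any bounded loss.

The procedure extends sampling without replacement to the NPMLE. Earlier simulation results of a related kind include sample amplification [1], which enlarges a sample from the same experiment, and the replay of adaptive policies by rejection sampling under a known design [16]. Local limit representations of adaptive experiments are given in [13]. Our update has the opposite sign to the predictive resampling of [9]. The proof uses the supremum norm argument of [21, section 4.2], the idea from adaptive data analysis that stability prevents overfitting [2, 4, 7], and a differential inequality of the type used with exchangeable pairs in [6].

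Section 2 defines the procedure and section 3 states the theorems. They are proved in section 4. Section 5 contains examples, one of which shows that the lower bounds on $F(y)$ cannot be dropped.

## 2 Sampling without replacement from the NPMLE.

A *list* consists of finitely many points $x_i$ with weights $\omega_i\ge0$ and regions $y_j$ with real weights $\omega_j$. Tied observations are separate entries. Let $\bar\omega$ be the sum of all the weights. We consider the equations

$$\alpha_i=\bar\omega-\sum_j\omega_j\frac{y_j(x_i)}{F_\omega(y_j)},\qquad F_\omega=\sum_i f_i\delta_{x_i},\quad f_i=\frac{\omega_i}{\alpha_i}, \tag{3}$$

to be solved with all $\alpha_i>0$ and all $F_\omega(y_j)>0$. They are the self-consistency equations [20] with signed weights. An entry of weight zero does not affect the other equations.

Multiplying (3) by $f_i$ and summing gives $\bar\omega=\bar\omega F_\omega(1)$. So if $\bar\omega\ne0$, a solution is a probability measure, and it is a stationary point on the simplex of

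$$\sum_i\omega_i\log f_i+\sum_j\omega_j\log F_\omega(y_j). \tag{4}$$

If all weights are positive, (4) is strictly concave and there is at most one solution.

A *design* of length $m$ is a measurable rule which specifies a mechanism $G_k=(\pi_k,\Gamma_k)$ as a function of the earlier outputs $O_1,\dots,O_{k-1}$. Let $\mathsf P_F$ be the law of $(O_1,\dots,O_m)$ in the real experiment, where $O_k$ has conditional law $P_{F,G_k}$.

**Algorithm.** List the $n$ observations with weight $1/n$ each, and the constant region $1$ with weight $m/n$. Let $F_0$ solve (3). For $k=1,\dots,m$:

1. Draw a listed point $Z_k$ from $F_{k-1}$, coarsen it by $G_k$, and output the result $O_k$.
2. If $O_k$ is exact, lower the weight of that point from $1/n$ to $0$ and then remove it. If $O_k$ is a region, append it and lower its weight from $0$ to $-1/n$.
3. Follow the solution of (3) continuously while the weight is lowered. Call the result $F_k$.

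We call the solution after $k$ outputs *state $k$*. If a required solution does not exist, or the Jacobian of (3) becomes singular, all remaining $Z_k$ are set equal to a fixed point of $\mathcal X$.

The constant region only serves to keep $\bar\omega\ge1$. It does not change $F_0$, which is the sieved NPMLE of [21]. If nothing is coarsened, the algorithm is ordinary sampling without replacement.

One preliminary step deals with large atoms of $F$. Set aside $\lceil\sqrt n\rceil$ observations, and let $\mathcal A$ be the set of points which occur among them with relative frequency at least $\delta\eta/2$. The constant $\eta=\eta(\delta)$ is fixed in section 4.7. Run the algorithm on the remaining data, treating an exact output $x\in\mathcal A$ as the region $\{x\}$. We call this *the procedure*. It uses neither $F$ nor $G$, and it needs $G_k$ only at step $k$.

## 3 Theorems.

We write $\|\cdot\|_{TV}$ for total variation distance, the supremum over events.

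### 3.1 Simulation of adaptive experiments.

Say that $G_1,\dots,G_m$ are *within budget* if $F(y)\ge\delta$ for $\Gamma_k$-a.e. $y$ and every $k$, and

$$\sum_{k=1}^m I_{F,G_k}\le(1-\delta)\,n\,I_{F,G}\quad\text{on }L_0^2(F). \tag{5}$$

For an adaptive design this is an event.

**Theorem 3.1** *For $0<\delta<1$ there is a constant $C$, depending only on $\delta$, with the following property. Let $(F,G)$ satisfy assumption 1 and let $1\le m\le n/\delta$. For any design of length $m$, the law $\mathsf Q$ of the outputs of the procedure, applied to $n$ independent observations from $P_{F,G}$, satisfies*

$$\|\mathsf Q-\mathsf P_F\|_{TV}\le\frac C{\sqrt n}+\mathsf P_F(G_1,\dots,G_m\text{ are not within budget}).$$

Consequently any test, confidence set or estimator constructed for the real experiment can be applied to the outputs. For a loss with values in $[0,1]$, its risk changes by at most this bound.

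### 3.2 The rate of exchange between two mechanisms.

For a fixed target mechanism $G'=(\pi',\Gamma')$ define

$$r(F)=\sup\{r\ge0:\ rI_{F,G'}\le I_{F,G}\text{ on }L^2_0(F)\}.$$

**Theorem 3.2** *Suppose that assumption 1 holds and that $F(y)\ge\delta$ for $\Gamma'$-a.e. $y$.*

1. *If $r<r(F)$, the procedure, run with a sufficiently small $\delta$, turns $n$ observations from $P_{F,G}$ into a sequence whose law is within $O(n^{-1/2})$ of $P_{F,G'}^{\lfloor rn\rfloor}$ in total variation.*
2. *If $r>r(F)$, there is a bounded $h\in L^2_0(F)$ such that for all Markov kernels $K_n$,*

$$\liminf_n\ \max_{\tilde F\in\{F,\,(1+h/\sqrt n)F\}}\big\|K_nP^n_{\tilde F,G}-P^{\lfloor rn\rfloor}_{\tilde F,G'}\big\|_{TV}>0 .$$

*The kernels in part 2 may depend on $F$, $G$, $G'$ and $h$.*

We make no claim about the boundary $r=r(F)$, the optimality of the error rate $n^{-1/2}$, or the necessity of (5) for adaptive designs.

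### 3.3 The cost of not knowing the mechanism.

Consider a decision problem with parameter set $\mathcal F$ and a loss $L(F,a)\in[0,1]$. Let $R_n(G)$ be the minimax risk for $n$ observations when $G$ is known. We assume that rules within $1/n$ of minimax can be chosen measurably as a function of a finitely supported mechanism.

**Theorem 3.3** *Let the regions form a VC class of sets, with $F(y)\ge\delta$ for all regions $y$ and all $F\in\mathcal F$. Let $0<t<1$. There is a rule $d_n$, not depending on $G$, such that for every $G$ with $\inf_x\pi(x)\ge\delta$,*

$$\sup_{F\in\mathcal F}E_{F,G}L(F,d_n)\le R_{\lfloor(1-t)n\rfloor}(G)+C/\sqrt n .$$

*Here $C$ depends only on $\delta$, $t$ and the VC dimension.*

## 4 Proof of the theorems.

### 4.1 Outline of the proof.

Write $P=P_{F,G}$, $I=I_{F,G}$ and $I_k=I_{F,G_k}$. The main work is the following result about the algorithm without its preliminary step.

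**Proposition 4.1** *Let $0<\varepsilon<1/2$ and $1\le m\le n/\varepsilon$. Suppose that, for every history, $F(y)\ge\varepsilon$ almost everywhere for $\Gamma$ and for each $\Gamma_k$, and*

$$I-\frac1n\sum_{k\le m}I_k\ge\varepsilon\ \text{ on }L_0^2(F),\qquad \pi-\frac1n\sum_{k\le m}\pi_k\ge\varepsilon\ \ F\text{-a.e.} \tag{6}$$

*Then the algorithm satisfies $\|\mathsf Q-\mathsf P_F\|_{TV}\le C(\varepsilon)/\sqrt n$.*

We shall show that the law of $Z_{k+1}$, given the earlier outputs, is at Hellinger distance $O(1/n)$ from $F$ in mean square. The squares of these distances add up to $O(1/n)$.

Sections 4.2–4.4 show that the equations stay well conditioned as long as $F_k$ is close to $F$ on certain functions chosen by the design. Section 4.5 contains the key step. Exchanging one observation for an independent copy changes the likelihood of the outputs by a product which telescopes. This makes $F_k$ almost conditionally unbiased. In section 4.6 the same identity shows that the design is unlikely to find a function on which $F_k$ is far from $F$.

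Put $c=\varepsilon/32$. We use a small number $\gamma>0$, to be fixed in terms of $\varepsilon$. Constants $C$ and $O(\cdot)$ depend on $\varepsilon$ but not on $\gamma$, whereas $c'>0$ may depend on both. We may assume that $n$ exceeds any bound depending on $\varepsilon$ and $\gamma$. Note that $\Gamma$ and the $\Gamma_k$ have mass at most $1/\varepsilon$.

The data are $Y_1,\dots,Y_n$. We let $Y_0\sim P$ be independent of everything else. When $Y_0$ is listed, it has weight zero.

### 4.2 Stability of the self-consistency equations.

Write (3) as $\Phi(\alpha,\omega)=0$, where $\Phi_i$ is the left side minus the right side. We regard $f$ and $F_\omega$ as functions of $(\alpha,\omega)$, whether or not $\Phi$ vanishes. The derivative of $\Phi$ with respect to $\log\alpha$ is

$$(Ju)_i=\alpha_iu_i+\sum_{i'}\kappa(x_i,x_{i'})f_{i'}u_{i'},\qquad \kappa(x,x')=\sum_j\omega_j\frac{y_j(x)y_j(x')}{F_\omega(y_j)^2}.$$

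Let $J^s$ be the symmetric matrix $\operatorname{diag}(\alpha)+(\sqrt{f_i}\,\kappa(x_i,x_{i'})\sqrt{f_{i'}})$. For $a>0$, call $(\alpha,\omega)$ *$a$-regular* if

$$\|\omega\|_1\le1/a,\quad \bar\omega\ge a,\quad a\le\alpha_i\le1/a,\quad F_\omega(y_j)\ge a,\quad J^s\ge a .$$

These conditions apply to entries of weight zero as well.

**Lemma 4.1** *There are $\rho,C_a>0$, depending only on $a$, such that the following holds at every $a$-regular $(\alpha,\omega)$.*

1. *$J^{-1}$ has norm at most $C_a$ in $\ell^\infty$ and in $L^2(f)$.*
2. *If $\|\Phi(\alpha,\omega)\|_\infty\le\rho$, there is a smooth, locally unique solution $\alpha^*(\omega')$ for $\|\omega'-\omega\|_1<\rho$, and $\|\alpha^*(\omega)-\alpha\|_\infty\le C_a\|\Phi(\alpha,\omega)\|_\infty$.*
3. *The first two derivatives of $\alpha^*$, as a map from $\ell^1$ to $\ell^\infty$, are bounded by $C_a$. The solution is $a/2$-regular whenever the point weights are nonnegative.*

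**Proof.** If $Ju=g$, then $J^s(\sqrt f u)=\sqrt f g$, so $\|u\|_{L^2(f)}\le\|g\|_{L^2(f)}/a$. Since $\kappa$ and $\sum f_i$ are bounded, solving the $i$th equation for $u_i$ gives $\|u\|_\infty\le C_a\|g\|_\infty$. This proves part 1.

The map $\Phi$ is built from $(\alpha,\omega)\mapsto f\in\ell^1$, from $f\mapsto(F_\omega(y_j))_j\in\ell^\infty$, from division of $(\omega_j)\in\ell^1$ by this vector, and from linear maps $\ell^1\to\ell^\infty$ of norm at most one. On a ball in $\ell^\infty\times\ell^1$ whose radius depends only on $a$, its first two derivatives are therefore bounded in terms of $a$. The contraction proof of the implicit function theorem gives part 2 and the derivative bounds.

Finally, $\|\sqrt f-\sqrt{f'}\|_2^2\le\|f-f'\|_1$. Hence $J^s$ changes in operator norm by at most a constant times $\sqrt\rho$, and regularity persists. $\square$

In particular, changing a weight by $1/n$ changes $F_\omega$ by $O(1/n)$ in total variation. For an entry $o$ of the list put $\partial_o=\partial/\partial\omega_o$, and define along the solution

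$$\ell_{x_i}=-\log\alpha_i,\qquad \ell_{y_j}=\log F_\omega(y_j).$$

**Lemma 4.2** *At a regular solution the following hold.*

1. *$\partial_p\ell_o=\partial_o\ell_p$ for all entries $o,p$.*
2. *Let $h$ be bounded and $u=J^{-1}(h-F_\omega h)$. Then $F_\omega u=0$. Moreover $\partial_oF_\omega h=u_i$ if $o=x_i$ has positive weight, and $\partial_oF_\omega h=F_\omega(uy)/F_\omega(y)$ if $o=y$.*

**Proof.** Suppose first that the point weights are positive, and let $\Lambda(\omega)$ be the value of (4) at the solution. By stationarity, $\partial_o\Lambda$ equals $\log f_i$ or $\log F_\omega(y_j)$. Thus $\ell$ is the gradient of $\Lambda-\sum_i(\omega_i\log\omega_i-\omega_i)$. This gives part 1, which extends to zero weights by continuity.

The operator $J$ is self-adjoint in $L^2(f)$ and $J1=\bar\omega$, so $F_\omega u=0$. For the rest we may omit points of weight zero. Put $g=\partial_o\log f$. Differentiating (3) gives $Jg=y/F_\omega(y)-1$, where $y$ is read as the indicator of entry $i$ if $o=x_i$. Since $F_\omega g=0$,

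$$\partial_oF_\omega h=F_\omega(gJu)=F_\omega(uJg)=F_\omega(uy)/F_\omega(y).\qquad\square$$

By (1), part 2 says that $\partial_oF_\omega h$ has mean zero when $o$ is drawn from $F_\omega$ and coarsened by *any* mechanism.

### 4.3 The initial fit.

In the next two displays, sums run over the exact observations $x_i$ and the observed regions $y_j$. Put

$$F^\circ=\frac1n\sum_i\frac{\delta_{x_i}}{\pi(x_i)},\qquad R(x)=\frac1n\sum_j\frac{y_j(x)}{F(y_j)}-(1-\pi(x)).$$

When $F_0$ exists, the fitted mechanism and its error are

$$\hat\Gamma=\frac1n\sum_j\frac{\delta_{y_j}}{F_0(y_j)},\qquad\hat\pi(x)=1-\int y(x)\hat\Gamma(dy),\qquad \xi=\hat\pi-\pi .$$

In state 0 we have $\alpha_i=\hat\pi(x_i)$.

Attach to each entry of the initial list the error $|R(x_i)|$ or $|(F^\circ-F)(y_j)|$. Let $S$ be the largest of these errors, and $S^+$ the largest when $Y_0$ is also listed. Let $S_2^2$ be their $\omega$-weighted sum of squares. Put $S_*=S_2+S^2$ and $\Omega_0=\{S\le2\gamma\}$.

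**Lemma 4.3** *We have $\Pr(S^+>\gamma)\le e^{-c'n}$ and $ES_*^4\le C/n^2$. On $\Omega_0$, state 0 exists and is $4c$-regular, $S_*\le C\gamma$, and*

$$\|F_0-F^\circ\|_{TV}\le CS_*,\qquad|\xi(x)|\le|R(x)|+CS_*\ \text{ for all }x. \tag{7}$$

*If $S^+\le2\gamma$, state 0 is $4c$-regular with $Y_0$ listed.*

**Proof.** Given the entry to which it belongs, each error is within $O(1/n)$ of the modulus of an average of bounded independent centred variables. Hoeffding's inequality gives $\Pr(S^+>t)\le Cne^{-nt^2/C}$. It follows that $ES^8\le C/n^2$. Each error has fourth moment $O(n^{-2})$, so Jensen's inequality gives $ES_2^4\le C/n^2$.

Take $\alpha_i^\circ=\pi(x_i)$, which corresponds to $F^\circ$. The weights are nonnegative, so $\kappa$ is positive semidefinite, and $(\alpha^\circ,\omega)$ is $8c$-regular on $\Omega_0$. Also

$$|\Phi_i(\alpha^\circ,\omega)|\le|R(x_i)|+CS_2 .$$

Lemma 4.1 gives a $4c$-regular solution with $\|\alpha-\alpha^\circ\|_\infty\le CS$. By uniqueness it is state 0. Taylor expansion yields

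$$J\big((\alpha-\alpha^\circ)/\alpha^\circ\big)=-\Phi(\alpha^\circ,\omega)+O(S^2),$$

so $\|\alpha-\alpha^\circ\|_{L^2(F^\circ)}\le CS_*$. This implies both bounds in (7). The argument is the same with $Y_0$ listed. $\square$

### 4.4 Regularity along the run.

Call the transition from state $k$ to state $k+1$ *safe* if state $k$, with $O_{k+1}$ listed, is $c$-regular and $\Gamma_{k+1}\{y:F_k(y)<c\}\le1/n$. Let $T$ be the first $k$ whose transition is not safe, with $T=m$ if there is none. In the analysis we freeze $F_k$ at $F_T$ for $k\ge T$. Outside $\Omega_0$ put $T=0$ and $F_k=F$.

Let $|h|\le1$, where $h$ may depend on $Y_0,\dots,Y_n$. In a safe transition,

$$F_{k+1}h-F_kh=-n^{-1}\partial_{O_{k+1}}F_\omega h+O(n^{-2}).$$

Given the past, either no transition is safe, or the only unsafe outputs are regions with $F_k(y)<c$. These have probability at most $1/n$. By lemma 4.2, the frozen process thus has increments $O(1/n)$ with conditional means $O(1/n^2)$. Azuma's inequality gives

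$$\Pr\Big(\max_k|F_kh-F_0h|>t+C/n\ \Big|\ Y_0,\dots,Y_n\Big)\le2e^{-nt^2/C}. \tag{8}$$

Put $D_k=\int((F_k-F)(y))^2\,\Gamma(dy)$. From (7), (8) and Fubini's theorem,

$$E\big[1_{\Omega_0}\big(F(\xi^4)+D_k^2\big)\big]\le C/n^2. \tag{9}$$

The bound (8) does not cover functions which depend on the outputs. We collect those that we need. Define

$$b_k=\Big(\pi-\frac1n\sum_{j\le k}\pi_j-\frac\varepsilon2\Big)\vee\frac\varepsilon2,\qquad \Theta_k^\pm=\Gamma+\frac mn\delta_1\pm\frac1n\sum_{j\le k}\Gamma_j,$$

where $\delta_1$ is the unit mass at the constant region. On $\Omega_0$, for $k\le T$ and $k<m$, let $V_k$ be the largest of the three numbers

$$\max\{|(F_k-F)(O_j)|:\ j\le k+1,\ O_j\text{ a region}\},$$

$$\inf\big\{t\ge0:\ \Gamma_{k+1}\{y:|(F_k-F)(y)|>t\}\le1/n\big\},$$

$$\Big(\iint\big((F_k-F)(yy'/b_k)\big)^2\,\Theta_k^+(dy)\,\Theta_k^+(dy')\Big)^{1/2}.$$

Otherwise let $V_k=\infty$. Put $U_k=\max_{j<k}V_j$, with empty maxima equal to zero. For fixed outputs, each of the three numbers is a $C$-Lipschitz function of $F_k$ in total variation.

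**Lemma 4.4** *There is an event $\Omega_1\subset\{S^+\le\gamma\}$ with $\Pr(\Omega_1^c)\le e^{-c'n}$ on which, for all $k\le m$:*

1. *$F(\xi^2)+D_k\le C\gamma^2$.*
2. *If $U_k\le2\gamma$, then $T\ge k$. Each state $j<k$ is then $8c$-regular with $Y_0$ and $O_{j+1}$ listed, and state $k$ is $4c$-regular with $Y_0$ listed.*

**Proof.** For fixed $x$ and $y$, Hoeffding's inequality, (7) and (8) give $|\xi(x)|\le C\gamma$ and $\max_k|(F_k-F)(y)|\le C\gamma$ outside an event of probability $e^{-c'n}$. Fubini's theorem and Markov's inequality give part 1. By (8) and a union bound, the second inequality also holds for all regions among $Y_0,\dots,Y_n$.

For points $x,x'$ among $Y_0,\dots,Y_n$, consider the functions $g(y)=y(x)/F(y)$ and $g(y)=y(x)y(x')/F(y)^2$, extended by zero to exact observations. There are $O(n^2)$ of them. By the inequalities of Hoeffding and Azuma we may require on $\Omega_1$ that, for all such $g$ and all $j\le\min(T+1,m)$,

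$$\Big|\frac1n\sum_{i=1}^n g(Y_i)-Pg\Big|\le\gamma,\qquad\Big|\frac1n\sum_{i\le j}\Big(g(O_i)-\int g(y)F_{i-1}(y)\Gamma_i(dy)\Big)\Big|\le\gamma. \tag{10}$$

Almost surely, the second inequality of (6), with the sum stopped at $j$, holds at all points listed in state $j$. Indeed, its exceptional set is an $F$-null set determined by the outputs. An exact observation which has not been output has a conditional law, given the outputs, which is absolutely continuous with respect to $F$. This follows from the density in (13) below.

We prove part 2 by induction. Suppose that $T\ge j$ and $V_0,\dots,V_j\le2\gamma$. Every listed region, including $O_{j+1}$ if it is one, has $F_j(y)=F(y)+O(\gamma)$. By the second component of $V_{i-1}$, we may replace $F_{i-1}$ by $F$ in (10) at cost $O(\gamma)$. Thus in state $j$, uniformly over the listed points,

$$\alpha_i=b_j(x_i)+\varepsilon/2+O(\gamma),\qquad\kappa=\kappa_j+O(\gamma), \tag{11}$$

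where

$$\kappa_j(x,x')=\int\frac{y(x)y(x')}{F(y)}\,\Theta_j^-(dy).$$

On $L^2(F)$, the operator $b_j+\varepsilon/2+\kappa_j$ equals $I-n^{-1}\sum_{i\le j}I_i$ plus $m/n$ times the projection on the constants. It is at least $\varepsilon$ on $L_0^2(F)$ by (6), and at least one on the constants. Since $b_j\le1$, the kernel

$$\kappa_j(x,x')\big/\sqrt{b_j(x)b_j(x')}$$

defines an operator on $L^2(F)$ which is at least $-1+\varepsilon/2$. We transfer this bound to $L^2(F_j)$.

Write the kernel as $\langle v_x,Nv_{x'}\rangle$ in $L^2(\Theta_j^+)$. Here $v_x(y)=y(x)/\sqrt{b_j(x)}$, and $N$ is multiplication by the bounded function $(d\Theta_j^-/d\Theta_j^+)/F(y)$. For a probability measure $\mu$, put $\Sigma_\mu=\int v_x\otimes v_x\,d\mu$. By polar decomposition, the kernel operator on $L^2(\mu)$ has the same nonzero spectrum as $\Sigma_\mu^{1/2}N\Sigma_\mu^{1/2}$.

The third component of $V_j$ is the Hilbert–Schmidt norm of $\Sigma_{F_j}-\Sigma_F$. Also $\|\Sigma^{1/2}-\Sigma'^{1/2}\|\le\|\Sigma-\Sigma'\|^{1/2}$ for positive operators. So the kernel operator on $L^2(F_j)$ is at least $-1+\varepsilon/2-C\sqrt\gamma\ge-1$. With (11) this gives

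$$J^s\ge\varepsilon/2-C\gamma\ge8c.$$

The other conditions of $8c$-regularity follow from the preceding bounds. The second component of $V_j$ gives $\Gamma_{j+1}\{F_j(y)<c\}\le1/n$. Hence the transition is safe and $T\ge j+1$. The claim about state $k$ follows from lemma 4.1, or from lemma 4.3 if $k=0$. $\square$

### 4.5 The exchange identity.

Fix $k<m$. Let $h$ be a function on $\mathcal X$ with $|h|\le1$, determined by $O_1,\dots,O_k$ and possibly by independent randomization. Let $u=I^{-1}h$. On $\{\pi\ge\varepsilon\}$, which almost surely contains all exact observations, choose the version

$$u=\frac1\pi\Big(h-\int y\,\frac{F(uy)}{F(y)}\,\Gamma(dy)\Big),$$

and put $u=0$ elsewhere. Then $Iu=h$ pointwise on that set, $|u|\le C$, and $Fu^2\le CFh^2$.

Let $A$ be the event that $\Omega_0$ holds, $T\ge k$, and state $k$ is $c$-regular. A *path* records the first $k$ outputs and the labels of the observations which were output exactly. Let $\chi_i$ indicate that label $i$ is not used in the path. When $\chi_n=1$, let $\sigma$ exchange $Y_0$ and $Y_n$, keeping the path and $h$ fixed.

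Let $B$ be the event that $\chi_n=1$ and that, both before and after $\sigma$, the event $A$ holds and states $0,\dots,k$ are $c$-regular with both $Y_0$ and $Y_n$ listed. It is invariant under $\sigma$.

**Lemma 4.5** *Let $W\ge0$ be a bounded function of the data, the path and $h$. Suppose that $W$ vanishes outside $A$ and is invariant under relabelling the data. Suppose also that $e^{-\beta}W\le W^\sigma\le e^\beta W$ on $B$, where $0\le\beta\le1$. Put*

$$\tau=E\big[W;\ \Omega_1^c\cup\{U_k>2\gamma\}\big].$$

*Then*

$$\big|E[W(F_k-F)h]\big|\le C\,E\Big[W\Big(F(|u|\xi^2)+F|u|\,\big(D_k+\beta+n^{-1}\big)\Big)\Big]+C\tau. \tag{12}$$

**Proof.** The exchange moves weight $1/n$ from $Y_n$ to $Y_0$. Along a regular run, each exchanged state is the nearby solution supplied by lemma 4.1. For state 0 this follows from uniqueness with positive weights. For later states it follows from local uniqueness along the segments on which the weights are changed.

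In particular, $\Omega_1\cap\{U_k\le2\gamma\}\cap\{\chi_n=1\}\subset B$. To see this, note that after the exchange $S\le\gamma+C/n$, and all states are $2c$-regular by lemmas 4.1 and 4.4. Moreover $F_j^\sigma(y)<c$ implies $|(F_j-F)(y)|>2\gamma$ for $\Gamma_{j+1}$-a.e. $y$. So the exchanged transitions are safe.

*The likelihood ratio.* From state $j$, an available point $x_i$ is output with probability $e^{\ell_{x_i}}\pi_{j+1}(x_i)/n$. A region is output with law $e^{\ell_y}\Gamma_{j+1}(dy)$. Write $\ell_o(j)$ for the value of $\ell_o$ in state $j$. The path has density

$$\mathcal L=\exp\sum_{j<k}\ell_{O_{j+1}}(j) \tag{13}$$

with respect to a measure which does not involve the values of unused observations. On $B$, lemmas 4.1 and 4.2 give

$$\begin{aligned}
\ell^\sigma_{O_{j+1}}(j)-\ell_{O_{j+1}}(j)
&=n^{-1}(\partial_{Y_0}-\partial_{Y_n})\ell_{O_{j+1}}(j)+O(n^{-2})\\
&=n^{-1}\partial_{O_{j+1}}(\ell_{Y_0}-\ell_{Y_n})(j)+O(n^{-2})\\
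&=(\ell_{Y_0}-\ell_{Y_n})(j)-(\ell_{Y_0}-\ell_{Y_n})(j+1)+O(n^{-2}).
\end{aligned}$$

The sum over $j$ telescopes. With $e(o)=\exp(\ell_o(k)-\ell_o(0))$, we obtain

$$\frac{\mathcal L^\sigma}{\mathcal L}=\frac{e(Y_n)}{e(Y_0)}\,\big(1+O(1/n)\big). \tag{14}$$

*Two exact sums.* Put $s(x)=1/(\hat\pi(x)\vee c)$ and $s(y)=1/(F_k(y)\vee c)$. On $A$, for unused data, $e(x_i)/n$ is $\hat\pi(x_i)$ times the mass of that entry in $F_k$, and $e(y_j)=F_k(y_j)/F_0(y_j)$. Hence, for any function $\varphi$ on points and regions,

$$\frac1n\sum_{i=1}^n\chi_ie(Y_i)=F_k\hat\pi+F_k(1-\hat\pi)=1, \tag{15}$$

$$\frac1n\sum_{i=1}^n\chi_ie(Y_i)s(Y_i)\varphi(Y_i)=F_k\varphi+\hat\Gamma\varphi. \tag{16}$$

*The exchange.* Choose $\varphi(x)=\pi(x)u(x)$ and $\varphi(y)=F(uy)$. This function is bounded, is unchanged by $\sigma$, and has $P|\varphi|\le CF|u|$. On $B$, the values of $e$ and $s$ at a given listed observation change by a factor $1+O(1/n)$ under $\sigma$. Use (16) and symmetry, then change variables by $\sigma$ and apply (14):

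$$\begin{aligned}
E[W(F_k\varphi+\hat\Gamma\varphi)]
&=E[W1_B\,e(Y_n)s(Y_n)\varphi(Y_n)]+O(\tau)\\
&=E\big[W1_B\,e(Y_n)s(Y_0)\varphi(Y_0)\{1+O(\beta+n^{-1})\}\big]+O(\tau)\\
&=E[W\,P(s\varphi)]+O\big((\beta+n^{-1})E[W\,F|u|]+\tau\big).
\end{aligned} \tag{17}$$

In the last line we replaced $1_B$ by $\chi_n$, integrated out $Y_0$, and used symmetry and (15).

*Linearization.* On $A$ we have

$$\frac{\pi^2}{\hat\pi\vee c}=\pi-\xi+O(\xi^2),\qquad\frac{F(y)}{F_k(y)\vee c}=1-\frac{(F_k-F)(y)}{F(y)}+O\big(((F_k-F)(y))^2\big).$$

These hold also where the truncation is active, since the deviation is then at least $\varepsilon-c$. Therefore

$$\begin{aligned}
P(s\varphi)&=F(\pi u)+F(u(1-\hat\pi))-(F_k-F)\big((I-\pi)u\big)+O\big(F(|u|\xi^2)+D_kF|u|\big),\\
F_k\varphi+\hat\Gamma\varphi&=F_k(\pi u)+F(u(1-\hat\pi)).
\end{aligned}$$

The second expression minus the first is $(F_k-F)(Iu)=(F_k-F)h$, up to the stated remainder. Together with (17), this proves (12). $\square$

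### 4.6 Functions chosen by the design.

**Lemma 4.6** *If $\gamma$ is small enough, then $\Pr(U_m>\gamma)\le e^{-c'\sqrt n}$.*

**Proof.** Fix $k$ and $h$ as in section 4.5. For $0\le t\le\sqrt n$ put

$$W_t=1_A\exp\big\{t(F_k-F)h-n^{3/4}(U_k-\gamma)_+\big\},\qquad M(t)=EW_t .$$

On $B$, both $F_kh$ and $U_k$ change by $O(1/n)$ under $\sigma$. So lemma 4.5 applies with $\beta=Cn^{-1/4}$, and

$$\tau\le e^{2\sqrt n}\big(e^{-c'n}+e^{-\gamma n^{3/4}}\big)\le1 .$$

Since $\xi$ and $D_k$ are bounded on $A$, part 1 of lemma 4.4 gives

$$M'(t)\le C_1\gamma^2M(t)+C,$$

where $C_1>0$ does not depend on $\gamma$. As $M(0)\le1$, it follows that $M(\sqrt n)\le(1+C\sqrt n)e^{C_1\gamma^2\sqrt n}$. Markov's inequality, applied for $h$ and for $-h$, yields

$$\Pr\big(A,\ U_k\le\gamma,\ |(F_k-F)h|>2C_1\gamma^2\big)\le e^{-c'\sqrt n}. \tag{18}$$

We apply (18) in three ways, with $\gamma$ so small that $2C_1\gamma^2\le\gamma$.

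First take $h=O_j$ for $j\le k$, with $h=0$ if $O_j$ is exact.

Next draw $h=y$ from $\Gamma_{k+1}$, normalized; there is nothing to check if this measure is zero. Then (18) bounds the expectation of $\Gamma_{k+1}\{|(F_k-F)(y)|>\gamma\}$ on $A\cap\{U_k\le\gamma\}$. By Markov's inequality this controls the second component of $V_k$. It also controls the term for $O_{k+1}$ in the first, because the conditional law of $O_{k+1}$ on regions is at most $\Gamma_{k+1}$.

Finally take $h=\varepsilon yy'/(2b_k)$, with $y,y'$ drawn independently from $\Theta_k^+$, normalized. The third component is then at most $C(\gamma^2+n^{-1/2})\le\gamma$, outside an event of probability $e^{-c'\sqrt n}$.

Since $\Omega_1\cap\{U_k\le\gamma\}\subset A$, we have shown that

$$\Pr(\Omega_1,\ U_k\le\gamma,\ V_k>\gamma)\le e^{-c'\sqrt n}.$$

Summing over $k$ proves the lemma. $\square$

### 4.7 Proof of proposition 4.1 and theorem 3.1.

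Fix $\gamma$, and apply lemma 4.5 with $W=1_A$ and $\beta=0$. By lemmas 4.4 and 4.6, both $\tau$ and $\Pr(A^c)$ are at most $e^{-c'\sqrt n}$.

Let $q$ be the conditional law of $Z_{k+1}$ given $O_1,\dots,O_k$. On $A$, the point $Z_{k+1}$ is drawn from $F_k$. Thus (12), (9) and the Cauchy–Schwarz inequality give

$$E(q-F)h\le\frac Cn\,(E\,Fh^2)^{1/2}+Ce^{-c'\sqrt n}.$$

Take a jointly measurable version of $h=d(q-F)/d(q+F)$, and put

$$\Delta=(q-F)h=(q+F)h^2 .$$

Since $Fh^2\le\Delta$, we obtain $E\Delta\le C/n^2$. Now $\int(\sqrt{dq}-\sqrt{dF})^2\le\Delta$, and coarsening by $G_{k+1}$ cannot increase Hellinger distance. The lemma of appendix B therefore applies with $v\le Cm/n^2\le C/n$. This proves proposition 4.1.

We turn to theorem 3.1. Modify the design so that, just before it would first leave the budget, it switches permanently to the mechanism $\Gamma_k=\delta_1$. That mechanism has zero information on $L_0^2(F)$. On output sequences for which no switch occurs, neither $\mathsf Q$ nor $\mathsf P_F$ changes. Since

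$$\|\mathsf Q-\mathsf P_F\|_{TV}=\sup_E\,(\mathsf P_F(E)-\mathsf Q(E)),$$

the modification costs at most the $\mathsf P_F$-probability of a switch. So we may assume that every history is within budget.

Let $n'=n-\lceil\sqrt n\rceil$. For large $n$, (5) and $I\ge\delta$ give

$$K:=I-\frac1{n'}\sum_kI_k\ge\delta^2/2\quad\text{on }L_0^2(F).$$

The operator $K$ is multiplication by $g=\pi-\sum_k\pi_k/n'$ plus an integral operator whose kernel is bounded in terms of $\delta$. Also $K1=1-m/n'$. Testing on $1_E-F(E)$ gives

$$\tfrac12\delta^2F(E)(1-F(E))\le F(g1_E)+C(\delta)F(E)^2. \tag{19}$$

Choose $\eta=\eta(\delta)\in(0,1)$ so that (19) implies $F(g1_E)\ge\delta^2F(E)/4$ whenever $F(E)\le\eta$. A set of positive probability with no atom heavier than $\eta$ has a subset with probability in $(0,\eta]$. Hence $g\ge\delta^2/4$ almost everywhere outside the atoms heavier than $\eta$.

Identify the observation space with a Borel subset of the line. By the Dvoretzky–Kiefer–Wolfowitz inequality [8], all point frequencies in the preliminary sample are within $\delta\eta/4$ of their expectations, except with probability $e^{-c'\sqrt n}$. Then $\mathcal A$ contains every atom heavier than $\eta$, and $F\{x\}\ge\delta\eta/4$ for each $x\in\mathcal A$. Condition on such a preliminary sample.

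Treating exact outputs in $\mathcal A$ as separately labelled regions replaces $G_k$ by

$$\Big(\pi_k1_{\mathcal A^c},\ \ \Gamma_k+\sum_{x\in\mathcal A}\pi_k(x)\delta_{\{x\}}\Big).$$

This changes neither the experiment nor $I_k$. The second condition in (6) now holds on $\mathcal A$ as well, because $\pi\ge\delta$ there. Proposition 4.1 applies to the remaining $n'$ observations with $\varepsilon=\min(\delta^2,\delta\eta)/4$. This proves theorem 3.1. $\square$

### 4.8 Proof of theorems 3.2 and 3.3.

Part 1 of theorem 3.2 is theorem 3.1 with $\delta$ decreased until $r\le1/\delta$ and $r<(1-\delta)r(F)$.

For part 2, bounded functions are dense, so there is a bounded $h\in L_0^2(F)$ with

$$\sigma_1^2:=F(hI_{F,G}h)<\sigma_2^2:=rF(hI_{F,G'}h).$$

Under $(1+h/\sqrt n)F$, one observation has likelihood ratio $1+\psi/\sqrt n$, where $\psi(x)=h(x)$ and $\psi(y)=F(hy)/F(y)$. By the central limit theorem, the log likelihood ratios of the two experiments converge under $F$ to $N(-\sigma_i^2/2,\sigma_i^2)$, $i=1,2$. The total variation distances between the two hypotheses thus tend to $\Pr(|N(0,1)|\le\sigma_i/2)$. The second limit is strictly larger, and a Markov kernel cannot increase total variation distance. The triangle inequality proves part 2. $\square$

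For theorem 3.3, compute $\hat G=(\hat\pi,\hat\Gamma)$ as in section 4.3 from $n_1=\lceil\sqrt n\rceil$ observations. Use an arbitrary decision if this does not define a mechanism. Fix a small $s>0$. By lemma 4.3, the fitted probabilities of all observed regions are within $s$ of the true ones, except with probability $e^{-c'n_1}$.

The class $\{y\mapsto y(x):x\in\mathcal X\}$ is dual to a VC class and hence is VC. Its Rademacher averages are $O(n_1^{-1/2})$. The same holds for its mixtures $y\mapsto\tilde F(y)$, where $\tilde F$ ranges over all distributions. By the contraction principle it holds for the functions

$$\frac{y(x)}{F(y)},\qquad\frac{y(x)y(x')}{F(y)\,(\tilde F(y)\vee\delta)}.$$

The bounded differences inequality and (2) now give, except with probability $e^{-c'n_1}$,

$$\sup_x|\hat\pi(x)-\pi(x)|+\sup_{\tilde F\in\mathcal F}\|I_{\tilde F,\hat G}-I_{\tilde F,G}\|\le Cs .$$

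For small $s$ we have $\hat\pi\ge\delta/2$. Thus $\hat G$ is a mechanism, and the two information operators bound each other up to a factor $1+Cs$.

Put $m_1=\lfloor(1-t/2)n\rfloor$ and $m_2=\lfloor(1-t)n\rfloor$, and take $s$ small in terms of $\delta$ and $t$. By theorem 3.1, the unused data simulate $m_1$ observations under $\hat G$. Apply to them a nearly minimax rule for $\hat G$. Its conditional risk is at most $R_{m_1}(\hat G)+C/\sqrt n$.

Theorem 3.1 also applies with source $\hat G$ and target $G$, simultaneously for all $\tilde F\in\mathcal F$. Hence $R_{m_1}(\hat G)\le R_{m_2}(G)+C/\sqrt n$. Combining the two bounds proves theorem 3.3. $\square$

## 5 Examples.

### 5.1 Verification of the budget.

**Example 5.1 Complete data as target.**

*Model.* The source satisfies assumption 1, and $G'$ does not coarsen.

*Budget.* Here $I_{F,G'}$ is the identity, so $r(F)$ is the bottom of the spectrum of $I_{F,G}$ on $L_0^2(F)$. It is at least $\pi_*=\operatorname{ess\,inf}\pi$. If $F$ has no atoms, testing on small sets as in (19) gives $r(F)=\pi_*$. For double censoring $\pi(x)=\Pr(C_1\le x<C_2)$. For the rectangle censoring of [21], $\pi(x)$ is the probability that the rectangle covers $x$.

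**Example 5.2 Adaptive follow-up.**

*Model.* Let $X\in[0,t_0]$ with $F\{t_0\}\ge\delta$. In the source, $X$ is observed exactly if it does not exceed an independent censoring time $C\in[0,t_0]$, and otherwise we see $(C,t_0]$. Assume $\Pr(C=t_0)\ge\delta$. In the target, subject $k$ is followed until a time $c_k\in[0,t_0]$ chosen from the earlier results.

*Budget.* Follow-up until time $t$ has as information operator the conditional expectation given what is seen by time $t$. Its quadratic form at any $h$ is nonnegative and nondecreasing in $t$. Averaging it over $C$ gives the form of $I_{F,G}$. So (5) holds if

$$\#\{k:c_k\ge t\}\le(1-\delta)\,n\Pr(C\ge t)\quad\text{for all }t\in[0,t_0]. \tag{20}$$

**Example 5.3 Adaptive yes/no questions.**

*Model.* The source satisfies assumption 1. Subject $k$ reports only whether $X\in E_k$. The set $E_k$ is chosen from the earlier answers and satisfies $\delta\le F(E_k)\le1-\delta$. Sequential current status designs are the case of half-lines.

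*Budget.* On $L_0^2(F)$, $I_k$ is the projection on the centred indicator of $E_k$. The norm of $\sum I_k$ is therefore the largest eigenvalue $\lambda$ of the correlation matrix of $1_{E_1},\dots,1_{E_m}$ under $F$. So (5) holds if

$$\lambda\le(1-\delta)\,n\pi_*. \tag{21}$$

When the questions are weakly correlated, $m$ can be any fixed multiple of $n$, although the simulated answers behave as if each came from a new subject.

**Example 5.4 Large and small regions.**

*Model.* Let $X=(V,Z)$ with $V\in\{1,\dots,K\}$ and $Z\in\{1,2,3\}$. Both mechanisms reveal $V$. The source reveals $Z$ with probability $1/2$. The target reveals a pair containing $Z$, chosen uniformly from the two possible pairs.

*Budget.* Both information operators fix the functions of $V$. On functions with conditional mean zero given $V$, we have $I_{F,G}=1/2$. For fixed $V$, any two rows of the Markov matrix $I_{F,G'}$ overlap in mass at least $1/2$, so its nontrivial eigenvalues are at most $1/2$. Hence $I_{F,G'}\le I_{F,G}$ for every $F$, and (5) holds with $m=\lfloor3n/4\rfloor$ and $\delta\le1/4$.

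*Large regions.* If $K=1$ and the three pairs have probabilities bounded away from zero, theorem 3.1 applies. Yet $G'$ is not a randomization of $G$, since no pair is certain to contain an unobserved $Z$.

*Small regions.* Let $K=n^3$, let $V$ be uniform, and let $Z=z(V)$ for an unknown function $z$. With probability tending to one, the real target experiment shows $m$ distinct values of $V$, each with a pair containing $z(V)$. The source reveals $z$ at no more than $(1/2+o_P(1))n$ values. A simulation must therefore name correct pairs at $n/5$ or more further values. Averaged over a uniformly random $z$, it succeeds with probability at most $(2/3)^{n/5}+o(1)$.

### 5.2 Results for the examples.

**Result 5.1** *Under assumption 1, if $F$ has no atoms, the rate of exchange of theorem 3.2 from coarsened to complete observations is $\operatorname{ess\,inf}\pi$.*

**Result 5.2** *In the models of examples 5.2 and 5.3, let $m\le n/\delta$. Every design which almost surely satisfies (20), respectively (21), is simulated with total variation error at most $C(\delta)/\sqrt n$.*

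**Result 5.3** *The lower bounds on the probabilities of the regions cannot be omitted from theorem 3.1. There are pairs of known mechanisms, depending on $n$, with $\pi=1/2$ and with (5) valid for every $F$, for which the worst-case total variation error of every simulation tends to one.*

## Appendix A: The form of a mechanism which coarsens at random.

Let $G(dy\mid x)$ be the conditional law of the incomplete observations, which is carried by regions containing $x$. Coarsening at random, as defined in [10, 21], says that $G(dy\mid x)$ and $G(dy\mid x')$ agree on the regions containing both points. Let $P_0=\int G(\cdot\mid x')F(dx')$. For each $x$,

$$y(x)P_0(dy)=\int y(x)y(x')\,G(dy\mid x')\,F(dx')=F(y)\,G(dy\mid x).$$

If $F(y)\ge\delta$ for $P_0$-a.e. $y$, then $\Gamma(dy)=P_0(dy)/F(y)$ is finite. Moreover $y(x)\Gamma(dy)\le G(dy\mid x)$ for every $x$, with equality for $F$-a.e. $x$. This is (1).

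## Appendix B: From conditional Hellinger distances to total variation.

The following is a discrete-time form of a standard estimate; see [14, chapter V].

**Lemma B.1** *Let $\mathsf Q$ and $\mathsf P$ be laws of $(O_1,\dots,O_m)$ with successive conditional laws $q_k$ and $p_k$. Put $H_k^2=\int(\sqrt{dq_k}-\sqrt{dp_k})^2$ and $v=\sum_kE_{\mathsf Q}H_k^2$. Then $\|\mathsf Q-\mathsf P\|_{TV}\le4\sqrt v+2v$.*

**Proof.** Let $r_k^2$ be the density at $O_k$ of the absolutely continuous part of $p_k$ with respect to $q_k$. Put $N_k=\prod_{j\le k}r_j$. Under $\mathsf Q$, the variable $r_k-1$ has conditional mean $-H_k^2/2$ and conditional second moment at most $H_k^2$.

Let $\nu$ be the first $k$ with $N_k>2$, or $m$ if there is none. Then

$$N_\nu-1=\sum_{k\le\nu}N_{k-1}(r_k-1).$$

The martingale part of this sum has variance at most $4v$, and the drift has expected modulus at most $v$. Hence

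$$\|\mathsf Q-\mathsf P\|_{TV}=E_{\mathsf Q}(1-N_m^2)_+\le2E_{\mathsf Q}|N_\nu-1|\le4\sqrt v+2v.\qquad\square$$
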